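# Long Series of Hydro-Electric Power Plants with Uncontrolled Spillways: Equivalent Cascades and the Continuum Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the optimal operation of hydro-electric plants with uncontrolled spillways behaves when the plants are numerous. The plants are in series, the inflows are constant, the turbines can be stopped and may be reversible, and the price is nonnegative and of bounded variation. For fixed heads, we prove that two cascades with nearly the same coarse distribution of storage, turbine limits and heads can imitate each other. Any schedule of one yields an exactly admissible schedule of the other, with almost the same gain over the natural-flow revenue or a larger one. The error bound does not depend on the number of plants or on their local order. Consequently, a cascade with bounded total storage can be replaced, to accuracy $\epsilon$, by one whose number of plants is polynomial in $1/\epsilon$. We also find the limit problem for infinitely many plants with bounded total storage. In it, the spillway law becomes a nonconvex Hamilton–Jacobi inequality in the viscosity sense. Variable heads add an explicit error term. An example is solved in closed form.

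## 1 Introduction

A river may carry a long series of small hydro-electric plants. Each stores little water, but together they can move a considerable part of the daily production to the hours of high prices. Such plants often have uncontrolled spillways, which discharge only when the reservoir is full.

De Pinho, Ferreira and Smirnov [1] formulated the optimal control problem for cascades with these spillways, proved necessary conditions of optimality, and solved an example with two plants. They proposed their approximation as a route to computations for larger systems. Sufficient conditions of local optimality for a related model are given in [2]. The admissible set in [1] is not convex, so necessary conditions do not identify the global optimum. The cost of the usual dynamic programming grows exponentially with the number of reservoirs [3].

In practice, a large system is replaced by a small *equivalent* one. This is either a single composite reservoir [4] or a few stations with fitted parameters [5]. We know of no error bound for such a replacement that covers uncontrolled spillways and is independent of the number of plants. General methods for sparse nonconvex programs [6] allow a small violation of each constraint, and these violations can add up along a river.

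Here, we ask which features of a long cascade determine its globally optimal profit. We consider plants in series, under assumptions (A1)–(A3) below, and obtain three results.

1. Two measures and one set, which record storage, head and turbine limits along the river, determine the optimal gain. The dependence is Hölder continuous in weak distances, uniformly in the number of plants (Theorem 6).
2. Nearby small plants with similar turbines can be merged, whatever their order. The size of the resulting equivalent depends only on the accuracy and on the total storage (Theorem 7).
3. Every sequence of cascades with bounded total storage has a subsequence that converges to an explicit continuum problem, together with optimal values and optimal solutions (Theorem 8).

These statements hold for fixed heads. Variable heads contribute the error $\Delta$ defined in (6), which must be small for the results to be informative. Reservoirs may be arbitrarily small, plants may pump, and turbines may be too small for the natural flow.

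One might expect many small nonconvex plants to average into a convex system. The example in Sec. 4 shows that the spillway law survives the limit, and that imposing the limit inequality merely almost everywhere gives the wrong profit.

Several tools are borrowed. We use sup-convolution [7], the entropy inequality for Burgers' equation [8], doubling of variables [8, 9], Perron's method, and the scalar sweeping process [10]. The idea of comparing Hamilton–Jacobi equations through integrals of their coefficients appears in [11]. The closest continuum limit known to us is that of Armbruster, Degond and Ringhofer [12] for chains of queues with a prescribed service rule. Our task is different: we must recover all controlled behaviors, with exact constraints and without losing water through the spillways.

Sec. 2 states the problem and Sec. 3 contains the auxiliary constructions. The theorems and the example are in Sec. 4. We conclude in Sec. 5 and give all proofs in the Appendix.

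## 2 Notation and problem statement

### 2.1 Notation

The operating period is the unit of time, and *periodic* means 1-periodic. For a periodic function $f$ we write $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{Var}f$ is its variation over a period. We set $\|c\|=\sup|c|+\operatorname{Var}c$ and $a^+=\max\{a,0\}$. The letter $M$ denotes absolute constants.

The plane carries the maximum norm. The Prokhorov distance between finite measures $\mu$ and $\mu'$ is the infimum of $\rho>0$ such that $\mu(B)\le\mu'(B^\rho)+\rho$ and $\mu'(B)\le\mu(B^\rho)+\rho$ for all Borel sets $B$. Here $B^\rho$ is the $\rho$-neighborhood of $B$.

### 2.2 Problem statement

We use the model of [1] for plants $1,\dots,N$, numbered downstream. The volumes $V_i$, turbine flows $u_i\in L_\infty$ and spills $s_i\in L_\infty$ form an *admissible process* if

$$\dot V_i=A_i-u_i-s_i+u_{i-1}+s_{i-1},\qquad V_i(0)=V_i(1), \tag{1}$$

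$$V_i^m\le V_i\le V_i^M,\qquad u_i^m\le u_i\le u_i^M, \tag{2}$$

$$s_i\ge0,\qquad s_i\,(V_i^M-V_i)=0, \tag{3}$$

where $u_0=s_0=0$. We maximize

$$\Pi=\sum_{i=1}^N\int_0^1c\,u_i\left(\frac{V_i}{S_i}+h_i-\frac{V_{i+1}}{S_{i+1}}-h_{i+1}\right)dt, \tag{4}$$

omitting the terms with index $N+1$, and denote the supremum by $\Pi^*$. The bracket is the head of plant $i$, $S_i$ is the area of its reservoir, and $h_i$ is an elevation. *Fixed heads* correspond to $S_i=\infty$.

Every cascade in this paper satisfies the following assumptions.

- **(A1)** The inflows $A_i\ge0$ are constant, and $u_i^m\le0\le u_i^M$.
- **(A2)** The price $c$ is periodic, nonnegative and of bounded variation.
- **(A3)** The heads are nonnegative for all volumes allowed by (2), and their sum is positive when all reservoirs are full.

Let $Q_i=A_1+\dots+A_i$ be the natural flow, $C_i=V_i^M-V_i^m\ge0$ the storage, and $H_i$ the head when all reservoirs are full. We choose the units of volume and height so that $Q_N$, $|u_i^m|$ and $u_i^M$ are at most $1$, and $\sum_iH_i=1$. Put

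$$\alpha_i=u_i^m-Q_i,\qquad\beta_i=u_i^M-Q_i,\qquad x_i=C_1+\dots+C_i,\qquad x_0=0 .$$

Then $-2\le\alpha_i\le0$, $|\beta_i|\le1$, and

$$\alpha_k\le-Q_k\le\beta_i\qquad(i\le k). \tag{5}$$

We measure profit relative to the natural-flow revenue $\Pi^0=\sum_iH_iQ_i\int_0^1c\,dt$.

The level of reservoir $i$ can change by $\lambda_i=C_i/S_i$. By (A3), $\lambda_i\le H_i$. With $u_0^M=u_1^M$, define

$$\Delta=\min\Big\{\sum_i\lambda_i,\ \ \sum_i\lambda_i\max\{A_i,\,u_i^M-u_{i-1}^M\}+\Big(\sum_i\lambda_iC_i\Big)^{1/3}\Big\}. \tag{6}$$

For fixed heads, $\Delta=0$. If $\lambda_i\le\lambda$ for all $i$ and $\sum_i(u_i^M-u_{i-1}^M)^+\le B$, then $\Delta\le\lambda(1+B)+(\lambda x_N)^{1/3}$. So $\Delta$ can be small for many small plants even when each level varies by a fixed fraction of its head.

## 3 Preliminary results

### Schedules

Given an admissible process, let $D_i=V_i^M-V_i$ and $Z_i=D_1+\dots+D_i$. Thus $Z_i$ is the empty volume above dam $i$, and (1) gives $u_i+s_i=Q_i+\dot Z_i$.

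A *family* is a list $(Z_0,\dots,Z_N)$ of periodic Lipschitz functions with $Z_0=0$. We call it a *schedule* if

$$0\le Z_i-Z_{i-1}\le C_i, \tag{Z1}$$

$$\dot Z_i\ge\alpha_i\quad\text{a.e.}, \tag{Z2}$$

$$\dot Z_i\le\beta_i\quad\text{a.e. on }\{Z_i>Z_{i-1}\}. \tag{Z3}$$

Every admissible process gives a schedule. Conversely, a schedule gives the admissible process

$$V_i=V_i^M-Z_i+Z_{i-1},\quad u_i=Q_i+\min\{\dot Z_i,\beta_i\},\quad s_i=(\dot Z_i-\beta_i)^+. \tag{7}$$

Since $\dot Z_i=\dot Z_{i-1}$ a.e. on $\{Z_i=Z_{i-1}\}$, conditions (Z1) and (Z3) imply $\dot Z_i\le1$.

The *gain* of a schedule is

$$J(Z)=\sum_iH_i\,P(Z_i,\beta_i),\qquad P(f,b)=\int_0^1c\,\min\{\dot f,b\}\,dt .$$

For fixed heads, process (7) has profit $\Pi^0+J(Z)$.

Averaging in time does not preserve (Z3). We use instead the sup-convolution

$$f^\theta(t)=\max_r\Big\{f(r)-\frac{(r-t)^2}{2\theta}\Big\},\qquad\theta>0,$$

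and write $\dot f^\theta$ for its derivative.

**Lemma 1.** *Let $f,g$ be periodic Lipschitz functions.*

*(a) The map $Z_i\mapsto Z_i^\theta$ preserves each of (Z1), (Z2), (Z3), for any values of $\alpha_i$ and $\beta_i$.*

*(b) $\|\dot f^\theta-\dot g^\theta\|_{L_2(0,1)}^2\le2\operatorname{osc}(f-g)/\theta$.*

*(c) If $|\dot f|\le2$ and $|b|\le1$, then $P(f^\theta,b)\ge P(f,b)-10\theta\|c\|$, and $P(f^\theta,b)\to P(f,b)$ as $\theta\to0$.*

**Lemma 2.** *An admissible process with schedule $Z$ has profit at most $\Pi^0+J(Z)+12\Delta\|c\|$. For every schedule $Z$ there is an admissible process, independent of $c$, with profit at least $\Pi^0+J(Z)-12\Delta\|c\|$.*

### Rivers and plans

We now describe a cascade without numbering its plants. Position is measured by the storage lying upstream. Fix $X>0$. A *river* is a triple $\mathcal R=(\mu,\nu,E)$, where

- $\mu$ is a measure on $[0,X]\times[-1,1]$ whose first marginal is at most Lebesgue measure;
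- $\nu$ is a probability measure on the same set;
- $E$ is a nonempty compact subset of $[0,X]\times[-2,0]$.

A cascade with $x_N\le X$ defines the river

$$\mu=\sum_i dx|_{[x_{i-1},x_i]}\otimes\delta_{\beta_i},\qquad\nu=\sum_iH_i\,\delta_{(x_i,\beta_i)},$$

$$E=\big([0,X]\times\{-2\}\big)\cup\bigcup_i\big(\{x_i\}\times[-2,\alpha_i]\big).$$

So $\mu$ and $\nu$ distribute storage and head by position and turbine size, while $E$ records the lower limits on the flow.

The distance $\operatorname{dist}(\mathcal R,\mathcal R')$ is the largest of the two Prokhorov distances and the Hausdorff distance between $E$ and $E'$. Set

$$K(x,p)=\mu\big([0,x]\times(p,\infty)\big).$$

This is the storage above $x$ in plants whose turbines can exceed the natural flow by more than $p$.

A *plan* for $\mathcal R$ is a Lipschitz function $Y(x,t)$, periodic in $t$, with the following properties.

- **(Y1)** $Y(0,t)=0$, $0\le Y_x\le1$ and $-2\le Y_t\le1$.
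- **(Y2)** $Y_t(x,\cdot)\ge a$ a.e. whenever $(x,a)\in E$.
- **(Y3)** For every $p$ and every rectangle $[x',x]\times[t',t]$, the function $U(\xi,r)=Y(\xi,r)-pr-K(\xi,p)$ satisfies
$$U(x,t)\le\max\Big\{\max_{t'\le r\le t}U(x',r),\ \max_{x'\le\xi\le x}U(\xi,t')\Big\}.$$

Its gain is

$$J(Y)=\int P\big(Y(x,\cdot),b\big)\,\nu(dx,db), \tag{8}$$

and $J^*(\mathcal R)$ is the supremum over all plans. Condition (Y3) is the macroscopic form of the spillway law (3).

**Lemma 3.** *(a) Every schedule $Z$ of a cascade defines a plan of its river with the same gain, namely*

$$Y(x,t)=\max\{Z_{i-1}(t),\,Z_i(t)-x_i+x\},\qquad x_{i-1}\le x\le x_i, \tag{9}$$

*with $Y=Z_N$ for $x\ge x_N$.*

*(b) Suppose that $k(x,p)=K_x(x,p)$ exists and is continuous in $x$ for every $p$. Then (Y3) holds if and only if $Y$ is a viscosity subsolution of*

$$Y_x\le k(x,Y_t-). \tag{10}$$

*This means that $\varphi_x\le k(x,p)$ for all $p<\varphi_t$, whenever $\varphi\in C^1$ and $Y-\varphi$ has a local maximum at a point with $0<x<X$.*

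### From plans to schedules

A cascade with slightly enlarged turbines can follow any plan of a nearby river. The error does not accumulate from plant to plant.

**Lemma 4.** *Let $Y$ be a plan of a river at distance less than $\rho$ from a cascade, and let $\rho\le w\le1/3$. There is a family $F$ for this cascade that satisfies (Z1), satisfies (Z3) with $\beta_i+3w$ in place of $\beta_i$, has $|\dot F_i|\le2$, and obeys*

$$0\le Y(x_i,t)-F_i(t)\le19\rho/w^2, \tag{11}$$

$$F_i(t+h)-F_i(t)\ge(\alpha_i-\rho)h-20\rho/w^2\qquad(h\ge0). \tag{12}$$

The next lemma serves to restore the true turbine limits.

**Lemma 5.** *(a) Let $F$ satisfy (Z1), and (Z3) with $\beta_i+w_i$ in place of $\beta_i$, where $0\le w_1\le\dots\le w_N$. Then some family $G$ satisfies (Z1), (Z3) and $\dot G_i\ge\dot F_i-w_i$ a.e.*

*(b) Let $G$ satisfy (Z1) and (Z3), let $W$ satisfy (Z1) and (Z2), and let $|G_i-W_i|\le d$ for all $i$. Then there is a schedule $Z$ with $|Z_i-G_i|\le d$ for all $i$.*

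## 4 Equivalent cascades and the continuum limit

Let $\kappa\ge0$ be a lower bound for $A_1$ and for all $u_i^M$ in the cascades under consideration. Put

$$\omega(\rho)=\min\{\rho^{1/21},\ \rho^{1/5}/\kappa\}.$$

The choice $\kappa=0$, with $\omega(\rho)=\rho^{1/21}$, is always allowed. Our main result is the following.

**Theorem 6.** *Let $\mathcal R$ be a river at distance less than $\rho$ from a cascade in series satisfying (A1)–(A3). For every plan $Y$ of $\mathcal R$ there is a schedule $Z$ of the cascade such that, for all prices simultaneously,*

$$J(Z)\ge J(Y)-M\,\omega(\rho)\,\|c\|.$$

*In particular, two such cascades at distance less than $\rho$ satisfy*

$$\big|(\Pi^*-\Pi^0)-(\Pi'^*-\Pi'^0)\big|\le M\big(\omega(\rho)+\Delta+\Delta'\big)\|c\|. \tag{13}$$

*The constant $M$ is absolute. It depends neither on the numbers of plants nor on $X$.*

The schedule in this theorem satisfies the water balance, the spillway law, periodicity and all operating limits exactly.

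Next we construct an equivalent cascade. Fix an integer $n\ge1$.

1. Going downstream, cut the plants into maximal consecutive groups with $\sum(C_i+A_i)\le1/n$. A plant that exceeds this bound alone forms its own group.
2. Within each group, merge the plants with the same value of $\lceil nu_i^M\rceil/n$. The new plant has this value as its upper turbine limit. Its storage is the sum of the $C_i$, and its fixed head is the sum of the $H_i$.
3. Give each new plant the largest $u_i^m$ of its group as its lower limit. Order the new plants of a group arbitrarily, and let the whole inflow of the group enter the first of them.

**Theorem 7.** *For a cascade in series satisfying (A1)–(A3), with total storage at most $X$, the new cascade has at most $6(1+X)n^2$ plants. For every price, the two optimal profits differ by at most*

$$M\big(\omega(1/n)+\Delta\big)\|c\|.$$

*Every admissible process of either cascade can be converted into an admissible process of the other with at most this loss. The conversion does not depend on the price.*

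For fixed heads, accuracy $\epsilon\|c\|$ therefore requires a number of plants that is polynomial in $1/\epsilon$, linear in $1+X$, and independent of $N$.

**Theorem 8.** *Consider a sequence of cascades in series satisfying (A1)–(A3), with a common price, total storage at most $X$, and rivers $\mathcal R_n$.*

*(a) Some subsequence converges to a river.*

*(b) If $\mathcal R_n\to\mathcal R$, then (8) attains its maximum under (Y1)–(Y3), and*

$$\big|\Pi_n^*-\Pi_n^0-J^*(\mathcal R)\big|\le M\big(\omega(\operatorname{dist}(\mathcal R_n,\mathcal R))+\Delta_n\big)\|c\|.$$

*(c) Suppose also that $\Delta_n\to0$. Take any admissible processes with profits $\Pi_n^*-o(1)$. Their plans (9) are relatively compact in the uniform norm, and every limit point is an optimal plan of $\mathcal R$.*

### Example

Consider $N$ ponds, each with storage $X/N$ and zero head. They feed one power station with no storage, fixed head $1$ and upper turbine limit $1$. The only inflow is $A_1=1/2$, and all lower limits are zero. The price is $1$ on $[0,1/2)$ and $0$ on $[1/2,1)$.

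Pond $i$ has $u_i^M=1/2+b_i$, where $(b_i)$ is a sequence in $[0,1/2]$ with a limiting distribution. Let $k(p)$ be the mass that this distribution gives to $(p,\infty)$. As $N\to\infty$, we obtain

$$K(x,p)=x\,k(p),\qquad\nu=\delta_{(X,1/2)},\qquad E=[0,X]\times[-2,-1/2].$$

We claim that

$$J^*=\inf_{0\le p\le1/2}\Big\{\frac p2+X\,k(p)\Big\}. \tag{14}$$

Apply (Y3) on $[0,X]\times[0,1/2]$ with $p\ge0$. It gives $Y(X,1/2)-p/2-Xk(p)\le Y(X,0)$. Since $J(Y)\le Y(X,1/2)-Y(X,0)$, the right side of (14) is an upper bound.

This bound is the gain of

$$Y(x,t)=\inf_{0\le p\le1/2}\{p|t|+x\,k(p)\},\qquad|t|\le1/2,$$

which clearly satisfies (Y1) and (Y2). To check (10), let $Y-\varphi$ have a local maximum at $(x,t)$ with $-1/2<t\le1/2$, and let $p<\varphi_t$. If $p<0$, then $\varphi_x\le1=k(p)$. Otherwise $0\le p<\varphi_t\le1/2$, which forces $t>0$. The function $Y$ is linear on the segment joining the origin to $(x,t)$. Therefore

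$$x\varphi_x+t\varphi_t\le Y(x,t)\le pt+x\,k(p),$$

and $\varphi_x\le k(p)$. This proves (14).

Take $X=1/4$ and $k(p)=(1-2p)^2$ on $[0,1/2]$. By Theorem 8, the optimal gains tend to $3/16$. Two natural simplifications miss this value.

- One composite pond with the mean turbine size has $b=1/6$ and gives $1/12$.
- The function $\min\{x,|t|/2\}$ satisfies (10) almost everywhere and gives $1/4$, the gain with controlled spillways. Along its kink, ponds empty faster than their turbines allow. The viscosity condition excludes it.

## 5 Conclusions

For plants in series with uncontrolled spillways and small $\Delta$, the optimal gain is determined by coarse distributions along the river. For bounded total storage, this yields equivalents whose size does not depend on the number of plants. It also yields a continuum problem in which the spillway law persists as a viscosity inequality.

The exponents in $\omega$ have not been optimized, and the bounds are too weak to serve as practical error estimates. We have not treated the confluences allowed in [1], or head effects for which $\Delta$ is not small.

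## Appendix

*Proof of Lemma 1.* The function $f^\theta(t)+t^2/(2\theta)$ is a maximum of affine functions, so it is convex. Let $v$ be the left derivative of $f^\theta$. Then $v(t)+t/\theta$ is nondecreasing and left continuous, and $r=t+\theta v(t)$ is a maximizer in the definition of $f^\theta(t)$.

(a) Sup-convolution is monotone, commutes with adding constants, and fixes $0$. This gives (Z1). It is a supremum of translates plus constants, which gives (Z2).

Suppose that $Z_i^\theta(t)>Z_{i-1}^\theta(t)$. A maximizer $r$ for $Z_i^\theta(t)$ then satisfies $Z_i(r)>Z_{i-1}(r)$. By (Z3), for small $h>0$,

$$Z_i^\theta(t-h)\ge Z_i(r-h)-\frac{(r-t)^2}{2\theta}\ge Z_i^\theta(t)-\beta_ih .$$

Hence (Z3) is preserved.

(b) After adding a constant to $g$, we have $|f^\theta-g^\theta|\le\frac12\operatorname{osc}(f-g)$. The periodic function $v$ has negative variation at most $1/\theta$, so $\operatorname{Var}v\le2/\theta$. The same bound holds for $\dot g^\theta$. Integration by parts gives the claim.

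(c) Let $g(t)=f(t+\theta b)-\theta b^2/2$. Then

$$0\le f^\theta-f\le2\theta,\qquad0\le f^\theta-g\le5\theta,$$

and $f^\theta=g$ wherever $v=b$.

Let $I$ be a bounded open interval. The set $I\cap\{v>b\}$ is open, since $v$ is lower semicontinuous. Let $(t_1,t_2)$ be one of its components. If $t_2\in I$, left continuity gives $v(t_2)=b$, and hence

$$f^\theta(t_2)-f^\theta(t_1)\le g(t_2)-g(t_1).$$

At most one component has $t_2\notin I$, and for it the inequality holds with an error $5\theta$. Summing over the components, we get

$$\int_I(v-b)^+dt\le\int_I(\dot g-b)^+dt+5\theta\le\int_I(\dot f-b)^+dt+8\theta .$$

Since $\min\{v,b\}=v-(v-b)^+$, it follows that

$$\int_I\min\{v,b\}\,dt\ge\int_I\min\{\dot f,b\}\,dt-10\theta .$$

For almost every $y>0$, the set $\{c>y\}\cap(0,1)$ is a union of $m(y)$ intervals, up to a null set. The coarea formula gives $\int_0^\infty m(y)\,dy\le\|c\|$. Summing over these intervals and integrating in $y$ proves the first assertion.

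Finally, $v(t)$ maximizes $(f(t+\theta q)-f(t))/\theta-q^2/2$ over $|q|\le2$. So $v(t)\to\dot f(t)$ wherever $f$ is differentiable, and dominated convergence applies. $\Box$

*Proof of Lemma 2.* Rearranging (4) gives

$$\Pi=\sum_iH_i\int_0^1cu_i\,dt-R,\qquad R=\sum_i\frac1{S_i}\int_0^1c\,(u_i-u_{i-1})D_i\,dt .$$

The first sum is at most $\Pi^0+J(Z)$, with equality for process (7). Also $|R|\le2\|c\|\sum_i\lambda_i$. This proves the lemma when $\Delta=\sum_i\lambda_i$.

In the other case, $\theta=(\sum_i\lambda_iC_i)^{1/3}$ lies in $(0,1]$. On $\{D_i>0\}$ we have $s_i=0$, so

$$u_i-u_{i-1}=A_i+\dot D_i+s_{i-1}. \tag{15}$$

This is at least $\dot D_i$. Integration by parts gives $R\ge-\frac12\theta^3\operatorname{Var}c$, which proves the upper bound.

For the lower bound, apply (7) to the schedule $Z^\theta$. In this process, $s_{i-1}>0$ implies $u_{i-1}=u_{i-1}^M$. By (15), on $\{D_i>0\}$,

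$$u_i-u_{i-1}\le\max\{A_i,\,u_i^M-u_{i-1}^M\}+|\dot D_i| .$$

Lemma 1(b), the Cauchy–Schwarz inequality and $\sum_i\lambda_i\le1$ give

$$\sum_i\lambda_i\int_0^1|\dot D_i|\,dt\le\sum_i\lambda_i\sqrt{2C_i/\theta}\le\sqrt2\,\theta .$$

By Lemma 1(c), $J(Z^\theta)\ge J(Z)-10\theta\|c\|$. Together these estimates prove the lower bound. $\Box$

*Proof of Lemma 3.* (a) Properties (Y1), (Y2) and $Y(x_i,\cdot)=Z_i$ are immediate. For (Y3), we build a path from $(x,t)$ that goes upstream or back in time, and along which $U$ does not decrease. For $\xi\ge x_N$, the function $U$ does not depend on $\xi$, so we move upstream. Now let $x_{i-1}<\xi\le x_i$.

If $\beta_i>p$, then $K_x=1\ge Y_x$ on this interval, and we move to $x_{i-1}$.

If $\beta_i\le p$, we move back in time as long as $Y(\xi,\cdot)>Z_{i-1}$. There $Z_i>Z_{i-1}$ and $Y_t=\dot Z_i\le p$. Once $Y(\xi,r)=Z_{i-1}(r)$, the function $U(\cdot,r)$ is constant on $[x_{i-1},\xi]$, and we move to $x_{i-1}$.

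After finitely many moves, the path reaches one of the two sides appearing in (Y3).

(b) Suppose that $\varphi_t>p$ and $\varphi_x>k(x,p)$ at a local maximum $(x,t)$ of $Y-\varphi$. Near this point, $\varphi(\xi,r)-pr-K(\xi,p)$ increases strictly in both variables. So (Y3) fails on a small rectangle with upper corner $(x,t)$.

Conversely, suppose that (Y3) fails. By continuity, $U$ exceeds its maximum on the two sides at some interior point of the rectangle. For small $\epsilon>0$, the function

$$U(\xi,r)-\frac{\epsilon}{x-\xi}-\frac{\epsilon}{t-r}$$

then has an interior maximum. The corresponding test function satisfies $\varphi_t>p$ and $\varphi_x>k(\xi,p)$ there. $\Box$

The next two proofs use the following *tracking construction*. Let $f\le g$ be periodic Lipschitz functions and let $b$ be a number. There is a periodic Lipschitz function $z$ with $f\le z\le g$ and

$$\dot z\le b\ \text{ a.e. on }\{z>f\},\qquad\dot z\ge b\ \text{ a.e. on }\{z<g\}. \tag{16}$$

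Indeed, by Moreau's theorem [10], the sweeping process of a nonempty closed interval with Lipschitz endpoints has a unique Lipschitz solution for each initial point, and this solution depends continuously on that point. Apply this to $z(t)-bt\in[f(t)-bt,\,g(t)-bt]$, and take a fixed point of the map $z(0)\mapsto z(1)$ on $[f(0),g(0)]$. Almost everywhere, $\dot z$ equals one of $b$, $\dot f$, $\dot g$.

*Proof of Lemma 4.* Write $Y_i=Y(x_i,\cdot)$. Starting from $F_0=0$, obtain $F_i$ from (16) with

$$f=F_{i-1},\qquad g=\min\{Y_i,\,F_{i-1}+C_i\},\qquad b=\beta_i+3w .$$

Here $f\le g$, because $F_{i-1}\le Y_{i-1}\le Y_i$. It remains to prove (12) and the upper bound in (11).

Let $\eta=8\rho/w^2$ and $\tau=w\eta$. By periodicity, the function

$$\Psi(j,r,t)=Y_j(r)-F_j(t)-\frac{(r-t)^2}{2\eta}$$

attains its maximum $\Psi^*$ at some $(i,r,t)$. Put $p=(r-t)/\eta$. Call plant $j$ *fast* if $\beta_j>p-2w$. Let $\sigma_j$ be the total storage of the fast plants among $j+1,\dots,i$.

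We first construct a backward path for $F$, starting from $(i,t)$. At a point $(j,t')$, we stop if $t'=t-\tau$ or $F_j(t')=Y_j(t')$. The latter always holds for $j=0$. Otherwise we move as follows.

- If $j$ is not fast, or if $F_j(t')=F_{j-1}(t')+C_j$, we pass to $(j-1,t')$.
- In the remaining case, $F_j$ lies below its upper obstacle $g$. We go back in time until it meets that obstacle or the time equals $t-\tau$. On this stretch, $\dot F_j\ge\beta_j+3w>p+w$.

The path ends after finitely many moves, at some index $l$. It visits every index between $l$ and $i$, and all its points satisfy

$$F_j(t')\le F_i(t)-(p+w)(t-t')-\sigma_j . \tag{17}$$

Next, apply (Y3) with parameter $p-w$ on $[x_l,x_i]\times[r-\tau,r]$. We obtain a point $(\xi,r')$, with $\xi=x_l$ or $r'=r-\tau$, such that

$$Y(\xi,r')\ge Y_i(r)-(p-w)(r-r')-\mu\big([\xi,x_i]\times(p-w,\infty)\big).$$

Let $\mu'$ be the storage measure of the cascade. By the Prokhorov bound, $\rho\le w$, and the bound on the first marginal of $\mu'$, the last measure is at most

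$$\mu'\big([\xi,x_i]\times(p-2w,\infty)\big)+3\rho .$$

If $\xi=x_l$, set $j=l$. Otherwise $\xi\in(x_{k-1},x_k]$ for some $k$ with $l<k\le i$. Then set $j=k-1$ if $k$ is fast, and $j=k$ if it is not. In every case, $0\le Y_x\le1$ gives

$$Y_j(r')\ge Y_i(r)-(p-w)(r-r')-\sigma_j-3\rho . \tag{18}$$

Choose a point $(j,t')$ of the path, taking its endpoint if $j=l$. The numbers $d_1=r-r'$ and $d_2=t-t'$ lie in $[0,\tau]$. From (17) and (18),

$$\Psi(j,r',t')\ge\Psi^*+w(d_1+d_2)-\frac{(d_1-d_2)^2}{2\eta}-3\rho\ge\Psi^*+\frac w2(d_1+d_2)-3\rho .$$

Since $w\tau/2=4\rho$, maximality forces $d_1<\tau$ and $d_2<\tau$. The first inequality gives $j=l$, and the second then gives $F_l(t')=Y_l(t')$. Therefore

$$\Psi^*\le3\rho+2|r'-t'|-\frac{(r'-t')^2}{2\eta}\le3\rho+2\eta\le19\rho/w^2 .$$

Evaluating $\Psi$ at equal times proves (11).

Finally, for each plant $i$, the set $E$ of the river contains a point $(\xi,a)$ within $\rho$ of $(x_i,\alpha_i)$. By (Y1), $\operatorname{osc}(Y_i-Y(\xi,\cdot))\le\rho$. So (Y2) gives $Y_i(t+h)-Y_i(t)\ge(\alpha_i-\rho)h-\rho$. With (11), this yields (12). $\Box$

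*Proof of Lemma 5.* (a) Obtain $G_i$ from (16) with

$$f=G_{i-1},\qquad g=G_{i-1}+F_i-F_{i-1},\qquad b=\beta_i .$$

Then (Z1) and (Z3) hold. On $\{G_i<g\}$ we have $F_i>F_{i-1}$, so $\dot G_i\ge\beta_i\ge\dot F_i-w_i$. Almost everywhere on $\{G_i=g\}$ we have $\dot G_i-\dot F_i=\dot G_{i-1}-\dot F_{i-1}$. The claim follows by induction.

(b) Put $L_i=G_i-d$. Consider all lists $(Z_0,\dots,Z_N)$ of periodic functions, not necessarily continuous, such that $Z_0=0$, (Z1) holds, $Z_i\ge L_i$, and $Z_i(t)-\alpha_it$ is nondecreasing. This class contains $W$ and is closed under pointwise infima. Let $Z$ be its least element. Then $G_i-d\le Z_i\le W_i\le G_i+d$.

Fix $i\ge1$, a number $b\ge\beta_i$ and times $t_1<t_2<t_1+1$. Let $\ell(t)=Z_i(t_1)+b(t-t_1)$. We claim that

$$Z_{i-1}\le\ell\ \text{ on }[t_1,t_2]\quad\Longrightarrow\quad Z_i\le\ell\ \text{ on }[t_1,t_2]. \tag{19}$$

Wherever $L_i>\ell$ on this interval, we have $L_i>Z_{i-1}\ge L_{i-1}$, and so $\dot L_i\le b$. Since $L_i(t_1)\le\ell(t_1)$, it follows that $L_i\le\ell$ on $[t_1,t_2]$. By (Z1), $L_k\le\ell+x_k-x_i$ there for all $k\ge i$.

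For every $k\ge i$, replace $Z_k$ on $[t_1,t_2]$ by $\min\{Z_k,\,\ell+x_k-x_i\}$, and extend periodically. The new list dominates $L$. It satisfies (Z1), because $Z_{i-1}\le\ell$. It also satisfies the monotonicity condition: nothing changes at $t_1$, we have $b\ge\alpha_k$ by (5), and any jump at $t_2$ is upward. Minimality of $Z$ now proves (19).

Taking $b=1$ in (19), we find by induction on $i$ that $Z_i(t)-t$ is nonincreasing. So $Z_i$ is Lipschitz and satisfies (Z2). If $Z_i(t_1)>Z_{i-1}(t_1)$, then (19) applies with $b=\beta_i$ on a short interval. This proves (Z3). $\Box$

*Proof of Theorem 6.* All gains are bounded in absolute value by $2\|c\|$, and $Z=0$ is a schedule. We may therefore assume that $\omega(\rho)\le1/11$. Write $Y_i=Y(x_i,\cdot)$. We first construct a schedule $Z$ and a number $\theta$, with $\rho^{1/5}\le\theta\le\omega(\rho)$, such that

$$\int_0^1(\dot Y_i^\theta-\dot Z_i)^+dt\le M\omega(\rho)\qquad\text{for all }i. \tag{20}$$

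*Case 1: $\omega(\rho)=\rho^{1/21}$.* Put $\theta=\rho^{1/21}$, $\delta=\theta^3$, $w=\delta^2$ and $\zeta=5\delta$. Then $\rho/w^2=\delta^3$. Apply Lemma 4, and then Lemma 5(a) with $w_i=3w$. Since $F_i-G_i$ is periodic with derivative at most $3w$, its oscillation is at most $3w$. So $G$ satisfies (Z1), (Z3), $-3\le\dot G_i\le1$, and

$$\operatorname{osc}(G_i-Y_i)\le3\delta^2+19\delta^3 .$$

Define

$$\tilde G_i(t)=\frac1\delta\int_t^{t+\delta}G_i(r)\,dr,\qquad m_i=\int_0^1G_i(r)\,dr .$$

Both lists satisfy (Z1). We have $|\tilde G_i-G_i|\le\zeta$ and $|\tilde G_i-m_i|\le1$. By (12), the derivative of $\tilde G_i$ is at least $\alpha_i-\rho-23\delta^2\ge\alpha_i-\zeta^2$. Set

$$W_i=\zeta m_i+(1-\zeta)\operatorname{median}\{\tilde G_i-2\zeta,\ m_i,\ \tilde G_i+2\zeta\}.$$

The median is monotone and commutes with adding a common constant. Hence $W$ satisfies (Z1). Also $W_0=0$ and $|W_i-G_i|\le4\zeta$.

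Let us check (Z2). If $\alpha_i>-\zeta$, then $\operatorname{osc}\tilde G_i\le2\zeta$, so $W_i=m_i$ is constant. If $\alpha_i\le-\zeta$, then $\dot W_i\ge(1-\zeta)(\alpha_i-\zeta^2)\ge\alpha_i$.

Lemma 5(b) now gives a schedule $\bar Z$ with $\operatorname{osc}(\bar Z_i-Y_i)\le M\theta^3$. By Lemma 1(a) and (b), $Z=\bar Z^\theta$ is a schedule satisfying (20).

*Case 2: $\omega(\rho)=\rho^{1/5}/\kappa$.* Put $\theta=w=\rho^{1/5}$ and $\zeta=11w/\kappa\le1$. Take $F$ from Lemma 4. By (11) and Lemma 1(b),

$$\|\dot F_i^\theta-\dot Y_i^\theta\|_{L_2(0,1)}\le Mw .$$

Let $v=\dot F_i^\theta(t)$, and let $r=t+\theta v$ be the corresponding maximizer. Then $F_i(r+h)-F_i(r)\le vh+h^2/(2\theta)$. Comparing this with (12) at $h=6w^2$ gives $v\ge\alpha_i-8w$.

We have $-\beta_i\le Q_i-\kappa$ and $Q_i\ge\kappa$. So the family $(1-\zeta)F^\theta$ meets the hypotheses of Lemma 5(a) with $w_i=3w+\zeta(Q_i-\kappa)$. We obtain a family $Z$ satisfying (Z1), (Z3) and

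$$\dot Z_i\ge(1-\zeta)\dot F_i^\theta-w_i\ge\alpha_i+\zeta(-\alpha_i-Q_i)+\zeta\kappa-11w\ge\alpha_i .$$

Thus $Z$ is a schedule. Moreover, $\dot Z_i\ge\dot F_i^\theta-3w-3\zeta$, which gives (20).

*Comparison of the gains.* Neither construction involves the price. Let $\nu'$ be the head measure of the cascade, and set $\Phi(x,b)=P(Y(x,\cdot)^\theta,b)$. By (20) and Lemma 1(c),

$$J(Z)\ge\int\Phi\,d\nu'-M\omega(\rho)\|c\|,\qquad\int\Phi\,d\nu\ge J(Y)-10\theta\|c\| .$$

By (Y1) and Lemma 1(b), over a distance $\rho$ the function $\Phi$ changes by at most

$$\big(\sqrt{2\rho/\theta}+\rho\big)\|c\|\le3\theta\|c\| .$$

Hence $\nu(\Phi\ge y)\le\nu'(\Phi\ge y-3\theta\|c\|)+\rho$ for all $y$. The range of $\Phi$ has length at most $3\|c\|$, so integration in $y$ gives

$$\int\Phi\,d\nu\le\int\Phi\,d\nu'+3(\theta+\rho)\|c\| .$$

This proves the first assertion. Applying it in both directions, with Lemmas 2 and 3(a), gives (13). $\Box$

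*Proof of Theorem 7.* Two consecutive groups together have $\sum(C_i+A_i)>1/n$. So there are at most $2(1+X)n+1$ groups. Each produces at most $n+1$ plants, which gives the stated count. The new cascade satisfies our assumptions and normalizations, with the same $\kappa$.

Each group occupies the same $x$-interval in both cascades. This interval has length at most $1/n$, unless the group is a single plant, whose position is unchanged. When a plant is replaced by its merged plant, both $Q_i$ and $u_i^M$ increase by amounts in $[0,1/n]$. Thus $\beta_i$ changes by at most $1/n$. The new measures $\mu$ and $\nu$ therefore arise from the old ones by moving mass a distance at most $1/n$.

The new common value of $\alpha$ in a group differs from the largest old $\alpha_i$ in that group by at most $1/n$. So the two sets $E$ are within $1/n$ of each other. Finally, $\Pi^0$ changes by at most $\|c\|/n$. It remains to apply Theorem 6 with $\rho=2/n$ in each direction, together with Lemmas 2 and 3(a). $\Box$

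*Proof of Theorem 8.* On a compact rectangle, measures of bounded mass form a compact space in the Prokhorov distance, and nonempty compact subsets form a compact space in the Hausdorff distance. The bound on the first marginal passes to weak limits. This proves (a).

Let $\mathcal R_n\to\mathcal R$, and let $J_n^*$ be the supremum of the gain over the schedules of the $n$-th cascade. Theorem 6 gives $\liminf J_n^*\ge J^*(\mathcal R)$.

Take any schedules with gains $J_n^*-o(1)$, and let $Y^n$ be their plans (9). By (Y1), every subsequence has a further subsequence converging uniformly to some $Y$. Condition (Y1) passes to the limit. So does (Y2), since every point of $E$ is a limit of points of $E_n$.

For all but countably many $p$, the functions $K_n(\cdot,p)$ converge pointwise to $K(\cdot,p)$. The convergence is uniform, because these functions are 1-Lipschitz. Hence (Y3) holds for these $p$. It extends to every $p$, since $K(\cdot,p')\to K(\cdot,p)$ uniformly as $p'\downarrow p$. So $Y$ is a plan of $\mathcal R$.

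For fixed $\theta$, Lemma 1(b) shows that $P(Y^n(x,\cdot)^\theta,b)$ converges uniformly to the continuous function $P(Y(x,\cdot)^\theta,b)$. By Lemma 1(c), along the subsequence,

$$\limsup J_n^*\le\int P\big(Y(x,\cdot)^\theta,b\big)\,d\nu+10\theta\|c\| .$$

Letting $\theta\to0$ gives $\limsup J_n^*\le J(Y)$. Thus $Y$ is optimal, and the whole sequence $J_n^*$ converges to $J^*(\mathcal R)$.

Theorem 6 and Lemma 3(a) also give

$$|J_n^*-J_m^*|\le M\,\omega\big(\operatorname{dist}(\mathcal R_n,\mathcal R_m)\big)\|c\| .$$

Letting $m\to\infty$ and using Lemma 2 proves (b). Under the hypotheses of (c), Lemma 2 shows that the given processes have schedules with gains $J_n^*-o(1)$. The preceding argument applies to them. $\Box$
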